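\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\title{Pinwheels and Stress Certificates: Exact Conditions for the Nonparametric Identifiability of Bivariate Conditional Independence Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive exact conditions for the nonparametric identifiability of bivariate conditional independence mixture models with any number of components. Matchev and Shyamsundar gave a necessary condition and a sufficient condition, which differ as soon as there are three components. We improve both. Our sufficient condition also contains the sufficiently scattered condition of nonnegative matrix factorization, and is strictly more general. For scalar variates with positive continuous densities whose ratios have limits in the tails, we close the gap: the mixture is identifiable if and only if the earlier necessary condition holds and the permutation relating the tail orders of the two variates avoids the patterns $2413$ and $3142$. When these patterns occur, we determine which components remain identifiable. For two independent draws from the same Gaussian component, in any dimension and with any covariances, the earlier necessary condition is already sufficient. For general multivariate Gaussian components, we prove that deciding identifiability is coNP-hard.
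\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Bivariate Conditional Independence Mixture Models}
Two measurements are often dependent only because they share an unobserved class. With $C\geq2$ classes, the joint density of the two variates $x$ and $y$ is then
\begin{equation}\label{eq:model}
 \P(x,y)=\sum_{i=1}^C w_i\,f_i(x)\,g_i(y)\,,\qquad w_i>0\,,\quad\sum_{i=1}^C w_i=1\,.
\end{equation}
This is a bivariate conditional independence mixture model (CIMM). The $f_i$ and $g_i$ are probability densities with respect to $\sigma$-finite measures on two arbitrary sample spaces. Relations between densities are meant almost everywhere.

A \emph{representation} of $\P$ is any way of writing it as a finite mixture of product densities. The mixture \eqref{eq:model} is \emph{identifiable} if every representation with $C$ components consists of the same terms $w_if_ig_i$. This notion is nonparametric. When we assume below that the true components are continuous or Gaussian, the competing components remain unrestricted.

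\subsection{Known Conditions for Identifiability}
With three or more variates, linear independence of the component densities gives identifiability \cite{AMR}. With two variates it does not \cite{HZ}, and one has to exploit nonnegativity.

Write $[C]=\{1,\dots,C\}$. We call a member $i$ of a set $S\subseteq[C]$ \emph{$x$-dominant in $S$} if there is no constant $K$ with
\begin{equation}
 f_i\leq K\sum_{j\in S\setminus\{i\}}f_j\,.
\end{equation}
Equivalently, $w_if_i/\sum_{j\in S}w_jf_j$ has essential supremum $1$. We define $y$-dominance using the $g_i$. A component that is dominant in $S$ is dominant in every subset that contains it. Matchev and Shyamsundar \cite[Theorems 1 and 2]{MS} proved that the first of the following conditions is necessary for identifiability, and that the second is sufficient.
\begin{itemize}
\item[(PD)] \emph{Pairwise dominance}: for both variates, both members of every pair are dominant in that pair.
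\item[(FD)] \emph{Full dominance}: for both variates, every component is dominant in $[C]$.
\end{itemize}
For $C\geq3$ these leave basic cases undecided. For example, scalar Gaussians with a common variance and distinct means always satisfy (PD) and never satisfy (FD).

On finite sample spaces, the problem is that of uniqueness of a nonnegative matrix factorization. There (PD) is the condition of Laurberg et al.\ \cite{Laurberg}, and (FD) is separability \cite{DS} of both factors. Huang, Sidiropoulos and Swami \cite{HSS} relaxed separability to the sufficiently scattered condition. Gillis and Rajk\'o \cite{GR} combined separability of one factor with a rank condition on the zeros of the other, one component at a time. They noted that a necessary and sufficient condition was available only for $C=2$. Krone and Kubjas \cite{KK} treated local uniqueness by rigidity theory, and asked for an analogue of the stress matrix that would give global uniqueness. The recent criterion of Wang and Yuan \cite{WY1} reduces to (FD) for matrices. The same authors \cite{WY2} decide uniqueness for rational tables of bit length $L$ in time $L^{O(C^2)}$ times a function of $C$.

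In Section~\ref{sec:general} we improve both (PD) and (FD) for arbitrary variates. In Section~\ref{sec:exact} we obtain necessary and sufficient conditions for scalar variates and for several Gaussian classes. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} shows that no efficiently checkable condition can cover all Gaussian mixtures unless $\mathrm{P}=\mathrm{NP}$. The proofs of the theorems are in the appendices.

\subsection{Other Related Work}
Henry, Kitamura and Salani\'e \cite{HKS} describe the set of observationally equivalent mixtures under an exclusion restriction, and Jochmans, Henry and Salani\'e \cite{JHS} identify two components from their tails. For repeated measurements, $g_i=f_i$, Vandermeulen and Scott \cite{VS} prove identifiability under joint irreducibility, which is (FD).

Several of our tools come from other fields. The certificates below are a form of facial reduction \cite{BW}, modelled on the iterated stresses of Connelly and Gortler \cite{CG}. Our pinwheel is the four-point configuration known in the theory of separate convexity \cite{AH,Tartar}, and our peeling procedure adapts the algorithm of Matou\v{s}ek and Plech\'a\v{c} for separately convex hulls \cite{MP}. Permutations that avoid $2413$ and $3142$ are the separable permutations of \cite{BBL}; the name is unrelated to separable factors.

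\section{Identifiability for Arbitrary Variates}\label{sec:general}

\subsection{Notation}
Let $e_1,\dots,e_C$ be the standard basis of $\R^C$, and write $p\cdot f=\sum_ip_if_i$. Define the cones
\begin{equation}
 \A_x=\{p\in\R^C:p\cdot f\geq0\}\,,\qquad \A_y=\{q\in\R^C:q\cdot g\geq0\}\,.
\end{equation}
An \emph{admissible pair} $(p,q)$ consists of nonzero vectors $p\in\A_x$ and $q\in\A_y$. It is \emph{trivial} if $p$ and $q$ are positive multiples of the same $e_i$. A representation of $\P$ is \emph{internal} if its $x$-densities lie in the span of the $f_i$ and its $y$-densities lie in the span of the $g_i$. Components of weight zero are ignored.

\subsection{The Necessary Condition and the Sufficient Condition}
Let $A,B\subseteq[C]$ be disjoint. A real matrix $N=(N_{ba})_{b\in B,\,a\in A}$ is a \emph{transfer} if, for some $K>0$,
\begin{equation}\label{eq:transfer}
 F_a\equiv\sum_{b\in B}N_{ba}f_b\geq-Kf_a\quad\forall a\in A\,,\qquad
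 G_b\equiv\sum_{a\in A}N_{ba}g_a\leq Kg_b\quad\forall b\in B\,,
\end{equation}
and the functions $F_a$ and $G_b$ are not all zero.

A \emph{stress certificate} is a finite sequence $\Omega_1,\dots,\Omega_m$ of real $C\times C$ matrices with zero diagonals such that, for every nontrivial admissible pair, the numbers
\begin{equation}\label{eq:stress}
 p^\top\Omega_1q\,,\ \dots\,,\ p^\top\Omega_mq
\end{equation}
are not all zero and the first nonzero one is positive. Neither definition involves the weights.

\begin{theorem}\label{th:nec}
\textbf{(Necessary condition)} An identifiable mixture admits no transfer.
\end{theorem}

\begin{theorem}\label{th:suf}
\textbf{(Sufficient condition)} A mixture that admits a stress certificate is identifiable. Moreover, a certificate exists if and only if both families $(f_i)$ and $(g_i)$ are linearly independent and every internal representation, with any number of components, uses only the products $f_ig_i$.
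\end{theorem}

Certificates can often be read off from dominance alone. Let $R\subseteq[C]\times[C]$ be a set of cells containing the diagonal. Its \emph{column} $j$ is $\{i:(i,j)\in R\}$ and its \emph{row} $i$ is $\{j:(i,j)\in R\}$. An off-diagonal cell $(i,j)\in R$ is \emph{removable} if $i$ is $x$-dominant in column $j$ and $j$ is $y$-dominant in row $i$. We call $R$ \emph{stuck} if it has no removable cell, and we call the mixture \emph{peelable} if the diagonal is the only stuck set.

To test this, start from the full grid and delete removable cells in any order. No cell of a stuck set is ever deleted, so the mixture is peelable exactly when the process ends at the diagonal. A peelable mixture has a stress certificate (Lemma~\ref{lem:peel}).

\subsection{Comparison With Earlier Conditions}\label{sec:compare}
\begin{enumerate}
\item \textbf{The conditions of \cite{MS}.} The case $|A|=|B|=1$ of Theorem~\ref{th:nec} is (PD). Larger transfers are infinitesimal motions in the sense of \cite{KK} whose matrix squares to zero, so that they extend to exact motions. Under (FD) every off-diagonal cell is removable, so Theorem~\ref{th:suf} applies.

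\item \textbf{Sufficient scattering.} Let $1<\rho,\rho'<\infty$ be conjugate exponents. Suppose that
\begin{equation}\label{eq:scatter}
 \one\cdot p\geq\|p\|_\rho\ \text{ on }\A_x\,,\qquad\one\cdot q\geq\|q\|_{\rho'}\ \text{ on }\A_y\,,
\end{equation}
with equality in the first inequality only at multiples of the $e_i$. Then the single matrix $\one\one^\top-I$ is a certificate. Indeed, H\"older's inequality gives $(\one\cdot p)(\one\cdot q)-p\cdot q\geq0$. For an admissible pair, equality forces $p$ to be a positive multiple of some $e_i$ and $q_i=\|q\|_{\rho'}$, so the pair is trivial. The case $\rho=2$ contains the condition of \cite[Theorem 4]{HSS}. The $f_i$ and $g_i$ may first be multiplied by positive constants, since this only rescales the rows and columns of a certificate.

\item \textbf{One separable factor.} Applied to all components, \cite[Theorem 6]{GR} assumes that both families are linearly independent, that $\A_x$ is the nonnegative orthant, and that any $q\cdot g$ vanishing on the zero set of $g_i$ is a multiple of $g_i$. In an internal representation $\P=\sum_k(p^k\cdot f)(q^k\cdot g)$ we then have $w_ig_i=\sum_kp^k_i\,(q^k\cdot g)$, with nonnegative summands. So $p^k_i>0$ forces $q^k\propto e_i$, and all the pairs are trivial. By Theorem~\ref{th:suf} a certificate exists.
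\end{enumerate}
The scalar case, to which we now turn, shows that all these improvements are strict.

\section{Necessary and Sufficient Conditions}\label{sec:exact}

\subsection{Scalar Variates}
We call a variate \emph{regular scalar} if its sample space is an open interval, its component densities are positive and continuous, and the ratio of any two has a limit in $[0,\infty]$ at each end of the interval. The interval may be unbounded. Components taken from the normal, log-normal, Student, gamma, Weibull or beta family have this property.

Suppose that both variates are regular scalar and that (PD) holds. For $i\neq j$, both $f_i/f_j$ and its reciprocal are unbounded. Hence this ratio tends to $\infty$ at one end and to $0$ at the other. We obtain a total order, the \emph{$x$-order}, by putting $i$ before $j$ when $f_j/f_i\to\infty$ at the right end. The $g_i$ define the \emph{$y$-order}.

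Four components $a,a',b,b'$ form a \emph{pinwheel} if they appear as
\begin{equation}\label{eq:pinwheel}
 a,\,b,\,b',\,a'\ \text{ in the $x$-order},\qquad b',\,a,\,a',\,b\ \text{ in the $y$-order or its reverse}.
\end{equation}
In other words, their $y$-ranks, read in the $x$-order, have the pattern $2413$ or $3142$. A fifth component is a \emph{center} of the pinwheel if it lies between $b$ and $b'$ in the $x$-order and between $a$ and $a'$ in the $y$-order.

\begin{theorem}\label{th:scalar}
\textbf{(Scalar variates)} Let both variates be regular scalar, and let $C\geq2$ be arbitrary.
\begin{enumerate}
\item[(a)] The mixture is identifiable if and only if (PD) holds and there is no pinwheel.
\item[(b)] Assume (PD). The term $w_if_ig_i$ occurs in every $C$-component representation of $\P$ if and only if $i$ is neither a member nor a center of a pinwheel.
\end{enumerate}
\end{theorem}

The proof shows that such a mixture either admits a transfer or is peelable. Thus the conditions of Theorems~\ref{th:nec} and~\ref{th:suf} coincide on this class. It also follows that the mixture is identifiable exactly when all its submixtures of at most four components are.

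For $C\geq3$, none of the earlier sufficient conditions in Section~\ref{sec:compare} applies to any mixture in this class. If (PD) holds and $j$ lies between $i$ and $k$, then for each $\epsilon>0$ the cone $\A_x$ contains a vector $Ke_i-e_j+\epsilon e_k$; see \eqref{eq:between}. This vector has a negative entry, and for small $\epsilon$ it violates \eqref{eq:scatter}, however the densities are rescaled. The same holds for $y$.

\subsection{Gaussian Variates of Any Dimension}
Points of $\R^n$ are in \emph{general position} if any $n+1$ or fewer of them are affinely independent.

\begin{theorem}\label{th:gauss}
\textbf{(Gaussian variates)} Let the $f_i$ be Gaussian densities on $\R^n$, with arbitrary means and nonsingular covariances.
\begin{enumerate}
\item[(a)] Condition (PD) is necessary and sufficient for identifiability in each of these cases:
\begin{enumerate}
\item[(i)] $g_i=f_i$ for all $i$;
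\item[(ii)] every component is $y$-dominant in $[C]$, the $g_i$ being otherwise arbitrary;
\item[(iii)] $C=3$ and the $g_i$ are Gaussian, in any dimension.
\end{enumerate}
\item[(b)] Suppose that, for each variate, the components are Gaussian with a common covariance and with means in general position. Then the dominant members of a set are those whose means are vertices of the convex hull of its means, and a stress certificate exists if and only if the mixture is peelable.
\end{enumerate}
\end{theorem}

\section{Examples}\label{sec:examples}

\subsection{A Pinwheel of Gaussians $(C=4)$}
Let $\phi_m$ be the normal density with mean $m$ and variance $1$. The function
\[
 \psi_m(t)=\phi_{m-1}(t)-\phi_m(t)+\phi_{m+1}(t)=\phi_m(t)\left[2e^{-1/2}\cosh(t-m)-1\right]
\]
is a positive probability density. Expanding the right-hand side verifies the identity
\begin{multline}
 \phi_1(x)\phi_2(y)+\phi_2(x)\phi_4(y)+\phi_3(x)\phi_1(y)+\phi_4(x)\phi_3(y)\\
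 =\psi_2(x)\phi_2(y)+\phi_2(x)\psi_3(y)+\phi_3(x)\psi_2(y)+\psi_3(x)\phi_3(y)\,.
\end{multline}
So the equally weighted mixture with means $(1,2)$, $(2,4)$, $(3,1)$, $(4,3)$ is not identifiable, although it satisfies (PD).

Of the $24$ ways to pair four distinct $x$-means with four distinct $y$-means, Theorem~\ref{th:scalar} shows that exactly $22$ are identifiable. With three components, all pairings are. This qualifies the expectation in \cite{MS} that natural scalar examples with more than two components are unlikely to be identifiable.

\subsection{Repeated Gaussian Measurements (Any $C$)}
Let $g_i=f_i$ be Gaussians on $\R^n$ with a common covariance and distinct means. Condition (FD) requires every mean to be a vertex of their convex hull. Condition (PD) always holds, so by Theorem~\ref{th:gauss} all these mixtures are identifiable. In particular, they satisfy the identifiability hypothesis under which the nonparametric estimator of \cite{RVS} is consistent.

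\section{Discussion}\label{sec:discussion}

\subsection{The Complexity of the General Problem}
One might hope that a longer list of forbidden configurations would extend Theorem~\ref{th:scalar} to all dimensions. Unless $\mathrm{P}=\mathrm{NP}$, no criterion that can be checked in polynomial time does so.

\begin{theorem}\label{th:hard}
\textbf{(Hardness)} Deciding whether a given mixture \eqref{eq:model} is identifiable is coNP-hard. This holds for equal weights and centered Gaussian components with rational diagonal covariances. It also holds for equal weights and linearly independent rational densities on finite sample spaces.
\end{theorem}

Vavasis \cite{Vavasis} proved hardness of deciding whether a nonnegative factorization exists, and Shitov \cite{Shitov} showed that the set of factorizations can be arbitrarily complicated. In Theorem~\ref{th:hard} a representation with linearly independent components is supplied, and only its uniqueness is in question.

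\subsection{What Remains Open}
For arbitrary variates, a gap remains between Theorems~\ref{th:nec} and~\ref{th:suf}. Appendix~\ref{app:hard} produces identifiable mixtures that have no stress certificate. We do not know an explicit criterion for all Gaussian mixtures in a fixed dimension greater than one. Our results concern the exact distribution $\P$ and give no rates of estimation.

\section{Summary}
We have obtained the following results on bivariate CIMMs.
\begin{itemize}
\item For arbitrary variates, Theorems~\ref{th:nec} and~\ref{th:suf} strictly improve both conditions of \cite{MS}. Theorem~\ref{th:suf} also strictly extends the conditions for full identifiability from \cite{HSS,GR} recalled in Section~\ref{sec:compare}.
\item For regular scalar variates, Theorem~\ref{th:scalar} decides identifiability for every $C$. Under (PD) it also decides it for each component.
\item For repeated Gaussian measurements in any dimension, (PD) is necessary and sufficient (Theorem~\ref{th:gauss}).
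\item For unrestricted Gaussian components, the problem is coNP-hard (Theorem~\ref{th:hard}).
\end{itemize}

\appendix

\section{Proof of Theorems \ref{th:nec} and \ref{th:suf}}

\subsection{The necessary condition}
Given a transfer, let $0<\tau<\min_iw_i/K$. Replace the terms indexed by $a\in A$ and $b\in B$ with
\begin{equation}\label{eq:move}
 (w_af_a+\tau F_a)\,g_a\qquad\text{and}\qquad f_b\,(w_bg_b-\tau G_b)\,,
\end{equation}
and keep the other terms. All factors are nonnegative, integrable and nonzero. The sum is still $\P$, because $\sum_aF_ag_a=\sum_bf_bG_b$. After normalization we have a $C$-component representation for each $\tau$. At least one term in \eqref{eq:move} depends injectively on $\tau$. For all but finitely many $\tau$, it therefore differs from every original term. This proves Theorem~\ref{th:nec}.

\subsection{The sufficient condition}
Let $W=\mathrm{diag}(w_1,\dots,w_C)$. If both families are linearly independent, so are the products $f_ig_j$. The internal representations $\P=\sum_k(p^k\cdot f)(q^k\cdot g)$ then correspond to the decompositions
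\begin{equation}\label{eq:W}
 W=\sum_kp^k(q^k)^\top\,,\qquad(p^k,q^k)\text{ admissible}.
\end{equation}
We need the following standard fact.

\begin{lemma}\label{lem:span}
If both families are linearly independent, then every $C$-component representation has positive weights and is internal.
\end{lemma}
\begin{proof}
Let $\P=\sum_{k=1}^Cw'_kf'_kg'_k$. The map $h\mapsto(\int hg_i)_i$ from bounded measurable functions to $\R^C$ is onto, since otherwise a nontrivial combination of the $g_i$ would vanish. Choose $h_j$ with $\int h_jg_i=\delta_{ij}$. Integrating $\P$ against $h_j(y)$ gives $w_jf_j=\sum_kw'_k(\int h_jg'_k)f'_k$. Thus the span of the $C$ functions $w'_kf'_k$ contains $C$ independent functions $f_j$. So all $w'_k$ are positive and the two spans agree. The same argument applies to $y$.
\end{proof}

Suppose that a certificate exists. If $p\neq0$ and $p\cdot f=0$, then $(p,e_1)$ and $(-p,e_1)$ are nontrivial admissible pairs whose sequences \eqref{eq:stress} have opposite signs. This is impossible. Hence the $f_i$, and likewise the $g_i$, are linearly independent.

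Consider any decomposition \eqref{eq:W}. For every $l$,
\[
 \sum_k(p^k)^\top\Omega_l\,q^k=\sum_iw_i(\Omega_l)_{ii}=0\,.
\]
If some pair is nontrivial, there is a least $l$ for which some summand on the left is nonzero. For this $l$ all nonzero summands are positive, a contradiction. So all pairs are trivial, and each $e_i$ occurs. When there are $C$ pairs, each $e_i$ occurs exactly once and contributes $w_if_ig_i$. With Lemma~\ref{lem:span}, this proves identifiability.

Conversely, suppose that both families are independent and that every decomposition \eqref{eq:W} uses only trivial pairs. We construct a certificate recursively, starting from $l=0$. Given $\Omega_1,\dots,\Omega_l$ with zero diagonals, let $\K_l$ be the set of finite nonnegative combinations of the matrices $pq^\top$, where $(p,q)$ is admissible and $p^\top\Omega_1q=\dots=p^\top\Omega_lq=0$. This convex cone contains every $e_ie_i^\top$, and hence $W$.

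Suppose that $W$ is not in the relative interior of $\K_l$. By the supporting hyperplane theorem, some linear functional $\langle\Omega_{l+1},\cdot\rangle$ is nonconstant on $\K_l$ and attains its minimum over $\K_l$ at $W$. The minimum is zero because $\K_l$ is a cone. The diagonal entries of $\Omega_{l+1}$ are thus nonnegative and have zero weighted sum, so they vanish. Also $\dim\K_{l+1}<\dim\K_l$.

The construction therefore stops at some $m$, with $W$ in the relative interior of $\K_m$. For any admissible pair, the first nonzero number in \eqref{eq:stress}, if there is one, is positive by construction. If all of them vanish, then $pq^\top\in\K_m$, so $W-\delta pq^\top\in\K_m$ for small $\delta>0$. Then $(\delta p,q)$ occurs in a decomposition \eqref{eq:W} and must be trivial. This proves Theorem~\ref{th:suf}.

\subsection{Peeling}
If $p\in\A_x$ and $p_i<0$, then $|p_i|f_i\leq\sum_{j\neq i}|p_j|f_j$. Consequently,
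\begin{equation}\label{eq:sign}
 p\in\A_x\,,\quad\supp p\subseteq S\,,\quad i\text{ is $x$-dominant in }S\quad\Longrightarrow\quad p_i\geq0\,,
\end{equation}
and similarly for $y$. Applying this to $\pm p$ shows that the $f_i$ are linearly independent whenever every nonempty set has an $x$-dominant member.

\begin{lemma}\label{lem:peel}
For every decomposition \eqref{eq:W}, the union of the rectangles $\supp p^k\times\supp q^k$ is stuck. Every peelable mixture has a stress certificate.
\end{lemma}
\begin{proof}
Let $(i,j)$ be removable from a set $R$, and let $(p,q)$ be admissible with $\supp p\times\supp q\subseteq R$. If $p_iq_j\neq0$, then $\supp p$ lies in column $j$ and $\supp q$ lies in row $i$. By \eqref{eq:sign}, $p_iq_j>0$.

The union in the first statement contains the diagonal. If it had a removable cell $(i,j)$, the preceding observation would give $W_{ij}=\sum_kp^k_iq^k_j>0$, which is false.

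For the second statement, delete removable cells $(i_1,j_1),(i_2,j_2),\dots$ from the full grid until the diagonal remains. Put $\Omega_l=e_{i_l}e_{j_l}^\top$. If the first $l-1$ numbers in \eqref{eq:stress} vanish, then $\supp p\times\supp q$ avoids the first $l-1$ deleted cells, so the $l$-th number is nonnegative. If all vanish, this rectangle lies in the diagonal and the pair is trivial.
\end{proof}

\begin{lemma}\label{lem:double}
If a nonzero $C\times C$ matrix $N$ with zero diagonal satisfies \eqref{eq:transfer} with $A=B=[C]$, then there is no stress certificate.
\end{lemma}
\begin{proof}
By Theorem~\ref{th:suf} we may assume that both families are independent. For small $\tau>0$,
\[
 \P=\sum_j\left(\tfrac12w_jf_j+\tau F_j\right)g_j+\sum_if_i\left(\tfrac12w_ig_i-\tau G_i\right)
\]
is an internal representation. A nonzero column of $N$ gives a nontrivial pair in it, so Theorem~\ref{th:suf} excludes a certificate.
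\end{proof}

\section{Proof of Theorem \ref{th:scalar}}
If (PD) fails, there is a transfer and the mixture is not identifiable. So assume (PD). The first and last members of any set in the $x$-order are $x$-dominant in it, as one sees at the two ends of the interval. The same holds for $y$. In particular, both families are linearly independent.

If $j$ lies strictly between $i$ and $k$ in the $x$-order, in either direction, then for every $\epsilon>0$ there is a $K$ with
\begin{equation}\label{eq:between}
 f_j\leq Kf_i+\epsilon f_k\,.
\end{equation}
Indeed, $f_j/f_k\leq\epsilon$ near one end. On the rest of the interval $f_j/f_i$ is bounded, because it is continuous and tends to $0$ at the other end. The $g_i$ satisfy the corresponding inequality for the $y$-order.

\subsection{Members and centers of pinwheels}
For a pinwheel \eqref{eq:pinwheel}, take $A=\{a,a'\}$, $B=\{b,b'\}$, $N_{ba}=N_{b'a'}=-1$ and $N_{b'a}=N_{ba'}=1$. The inequalities \eqref{eq:transfer} become
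\[
 f_b\leq Kf_a+f_{b'}\,,\quad f_{b'}\leq Kf_{a'}+f_b\,,\quad g_{a'}\leq Kg_b+g_a\,,\quad g_a\leq Kg_{b'}+g_{a'}\,.
\]
All four follow from \eqref{eq:between}. If $c$ is a center, add it to $A$ with $N_{bc}=1$ and $N_{b'c}=0$. Then $F_c=f_b\geq0$, and the third inequality becomes $g_{a'}+g_c\leq Kg_b+g_a$. This follows from \eqref{eq:between} with $\epsilon=1/2$, since $a'$ and $c$ both lie between $a$ and $b$ in the $y$-order.

In the representation \eqref{eq:move}, every term with index $i\in A\cup B$ has changed. A term with index $k\neq i$ retains the factor $f_k$ or $g_k$, so by independence it is not $w_if_ig_i$ either. This proves the ``only if'' statements in (a) and (b).

\subsection{Splitting a set of components}
A \emph{split} of $S\subseteq[C]$ is a partition into nonempty sets $S_1,S_2$ such that, in each of the two orders, one part lies entirely before the other. We call $S$ \emph{isolated} in $R$ if no cell of $R$ has exactly one index in $S$.

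\begin{lemma}\label{lem:split}
If $S$ is isolated in a stuck set $R$, then so are both parts of any split of $S$.
\end{lemma}
\begin{proof}
Suppose that $R$ meets $S_1\times S_2$. Among these cells choose $(i,j)$ with $i$ farthest from $S_2$ in the $x$-order and, subject to this, with $j$ farthest from $S_1$ in the $y$-order. Column $j$ and row $i$ are subsets of $S$. By our choice, $i$ is the first or last member of column $j$ in the $x$-order, and $j$ is the first or last member of row $i$ in the $y$-order. So $(i,j)$ is removable, a contradiction. Interchanging $S_1$ and $S_2$ completes the proof.
\end{proof}

The next lemma is a form of known facts about induced paths in graphs \cite{Seinsche,CI}. We prove the form that we need.

\begin{lemma}\label{lem:graph}
If $|S|\geq2$ and $S$ has no split, then every $c\in S$ is a member or a center of a pinwheel.
\end{lemma}
\begin{proof}
Join two members of $S$ by an edge when the two orders disagree on them. If $i$ and $k$ are adjacent, anything between them in the $x$-order is adjacent to one of them. So the connected components are intervals of $S$ in the $x$-order. If there were several, the first one and its complement would form a split. The graph is therefore connected. Reversing the $y$-order shows that the complementary graph is connected too.

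The patterns of length four with three inversions are $1432$, $3214$, $2341$, $4123$, $2413$ and $3142$. Only the last two give paths. Hence pinwheels are exactly the induced paths on four vertices. Note that the complement of such a path is again one.

Suppose that $c$ lies in no such path. Let $U$ be its set of neighbors and $M=S\setminus(U\cup\{c\})$. If $u\in U$ is adjacent to $m\in M$ but not to $m'\in M$, then $m$ and $m'$ are nonadjacent, since otherwise $c,u,m,m'$ would be an induced path. By connectedness it follows that every member of $M$ has a neighbor in $U$. The same argument in the complementary graph gives two further facts. If $m\in M$ is adjacent to exactly one of $u,u'\in U$, then $u$ and $u'$ are adjacent. Also, every member of $U$ has a non-neighbor in $M$.

Choose $u\in U$ with the most neighbors in $M$, a non-neighbor $m'\in M$ of $u$, and a neighbor $u'\in U$ of $m'$. By maximality, $u$ has a neighbor $m\in M$ that is not adjacent to $u'$. The facts above show that $m,u,u',m'$ is an induced path. On this path, $c$ is adjacent to exactly the two inner vertices.

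This description is preserved by complementation. After reversing the $y$-order if necessary, we may thus label the path so that the $x$-order is $a,b,b',a'$ and the $y$-order is $b',a,a',b$. Its inner vertices are $b$ and $b'$. If $c$ preceded $b$ in the $x$-order, it would follow $b$ in the $y$-order and be adjacent to $a'$. If $c$ followed $b'$ in the $x$-order, it would precede $b'$ in the $y$-order and be adjacent to $a$. So $c$ lies between $b$ and $b'$ in the $x$-order. Being adjacent to neither $a$ nor $a'$, it lies between them in the $y$-order. Hence $c$ is a center.
\end{proof}

\subsection{The remaining components}
Let $i$ be neither a member nor a center of a pinwheel, and let $R$ be stuck. Start from $S=[C]$. As long as $|S|\geq2$, Lemma~\ref{lem:graph} provides a split, and we replace $S$ with the part containing $i$. By Lemma~\ref{lem:split}, $\{i\}$ is isolated in $R$.

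Now take a $C$-component representation. By Lemmas~\ref{lem:span} and~\ref{lem:peel}, it has the form \eqref{eq:W} and the union of its rectangles is stuck. Any rectangle containing $(i,i)$ therefore equals $\{(i,i)\}$. The $C$ vectors $p^k$ are independent because $W$ is invertible, so there is exactly one such rectangle. Its term is $w_if_ig_i$. This proves (b).

If there is no pinwheel, every singleton is isolated in every stuck set. The mixture is then peelable and hence identifiable. This proves (a).

\section{Proof of Theorem \ref{th:gauss}}

\subsection{Arbitrary covariances}
Condition (PD) is necessary by Theorem~\ref{th:nec}. Assume that it holds. We first show that, for a Gaussian variate, every set $S$ with $|S|\geq2$ has at least two dominant members. It suffices to find, for each $j\in S$, a dominant member other than $j$.

Choose $i\in S\setminus\{j\}$. By (PD), the polynomial
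\[
 \log\left[f_i(z)/f_j(z)\right]=z^\top Hz+h\cdot z+\text{const}\,,\qquad H=H^\top,
\]
is unbounded above. If $H$ is not negative semidefinite, put $v=0$ and $O=\{u:u^\top Hu>0\}$. Otherwise, unboundedness gives $v\in\ker H$ with $h\cdot v>0$, and we put $O=\R^n$. In both cases $O$ is open and nonempty. For every $u\in O$, the ratio $f_i/f_j$ tends to $\infty$ along the curve $z(t)=tu+t^3v$ as $t\to\infty$.

For $k\neq l$, the polynomial $\log(f_k/f_l)$ is nonconstant by (PD). For almost every $u$ it takes different values at $z(0)=0$ and $z(1)=u+v$, and so tends to $\pm\infty$ along the curve. Fix $u\in O$ for which this holds for all pairs. Along the curve, one member of $S$ has a density whose ratio to each of the others tends to $\infty$. By continuity of the densities this member is dominant, and it is not $j$.

In each of the cases (i)--(iii), every set of size at least two thus has two $x$-dominant members and two $y$-dominant members. It also has a member that is dominant for both variates. This is immediate in (i) and (ii), and in (iii) it holds because the set has at most three members.

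Suppose that a stuck set has off-diagonal cells. Let $U$ be the set of indices occurring in them, and let $i$ be dominant in $U$ for both variates. Every row and column indexed by a member of $U$ is a subset of $U$. If row $i$ is not $\{i\}$, it has a $y$-dominant member $j\neq i$, and $(i,j)$ is removable. Otherwise column $i$ is not $\{i\}$. It then has an $x$-dominant member $j\neq i$, and $(j,i)$ is removable. Both are contradictions. So the mixture is peelable, which proves (a).

\subsection{Common covariances}
Let $j\notin T$, and let $\lambda_l$, for $l\in T\cup\{j\}$, be positive numbers with sum $1$. For every $\delta>0$, the weighted inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
 \prod_{l\in T\cup\{j\}}f_l^{\lambda_l}\leq\delta^{-(1-\lambda_j)/\lambda_j}f_j+\delta\sum_{l\in T}f_l\,.
\end{equation}

Denote the means of the $f_i$ by $\mu_i$. With a common covariance the log-ratios are affine. A vertex of the convex hull of $\{\mu_l:l\in S\}$ is therefore dominant, as one sees along a suitable ray. If instead $\mu_i$ is a convex combination $\sum_l\lambda_l\mu_l$ of other means, then $f_i$ is a constant multiple of $\prod_lf_l^{\lambda_l}$, and $i$ is not dominant.

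By general position and Carath\'eodory's theorem, such a $\mu_i$ lies in the interior of the hull. Given $j\in S\setminus\{i\}$, it is then a convex combination of $\mu_j$ and the vertices with all coefficients positive. By \eqref{eq:amgm},
\begin{equation}\label{eq:interior}
 f_i\leq Kf_j+C^{-1}\sum_{l\in T}f_l
\end{equation}
for some $K$, where $T$ is the set of dominant members of $S$ other than $j$. The same holds for $y$.

Suppose that a stuck set $R$ has off-diagonal cells. On these cells put $N_{ij}=1$ if $i$ is $x$-dominant in column $j$, and $N_{ij}=-1$ otherwise. Put $N_{ij}=0$ elsewhere. Summing \eqref{eq:interior} over the negative entries of column $j$ gives $F_j\geq-Kf_j$, with a larger $K$. Since $R$ is stuck, each $y$-dominant member $j\neq i$ of row $i$ has $N_{ij}=-1$. Summing the $y$-version of \eqref{eq:interior} over the positive entries of row $i$ thus gives $G_i\leq Kg_i$. By Lemma~\ref{lem:double} there is no certificate. Lemma~\ref{lem:peel} gives the converse, and (b) follows.

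\section{Proof of Theorem \ref{th:hard}}\label{app:hard}
Satisfiability remains NP-complete when each clause contains only positive or only negative literals \cite{Gold}. Take such a formula, with variables $V$, negative clauses $\Gamma^-$ and positive clauses $\Gamma^+$. We may assume that both kinds of clause occur and that no clause is empty. Throughout, $v\in V$, $c\in\Gamma^-$ and $d\in\Gamma^+$, and $V(c)$, $V(d)$ are the sets of variables in these clauses. We construct a mixture that is identifiable exactly when the formula is unsatisfiable.

\subsection{The construction}
The components are the variables, the clauses and two further symbols $r,s$. The weights are equal. Put $A_0=\Gamma^+\cup\{s\}$ and $B_0=\Gamma^-\cup\{r\}$. Form the following \emph{$x$-lists} for all $v,c,d$, writing each set in a fixed order:
\[
\begin{gathered}
 L_1:(d)\,,\qquad L_2:(s,v)\,,\qquad L_3:(s,V(c),c)\,,\\
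 L_4:(s,V,r)\,,\qquad L_5:(\Gamma^+,r,c,v)\,.
\end{gathered}
\]
The \emph{$x$-rules} are the following triples $(b,a,T)$:
\[
 (c,v,\{r\})\ \text{ for }v\in V(c)\,,\qquad(r,d,\{v\})\ \text{ for }v\in V(d)\,,\qquad(v,s,\Gamma^-)\,.
\]
By inspection, for each rule, every occurrence of $b$ in a list is preceded by a member of $T\cup\{a\}$. The $y$-lists $L'_1,\dots,L'_5$ and the $y$-rules are the mirror images under $\Gamma^-\leftrightarrow\Gamma^+$ and $r\leftrightarrow s$.

We need functions $f_i$ with the following two properties, and functions $g_i$ with their mirror images.
\begin{itemize}
\item[(H1)] Each entry of an $x$-list is $x$-dominant in every set that contains it and none of its predecessors in that list.
\item[(H2)] For each $x$-rule there is a $K$ with $f_b\leq Kf_a+C^{-1}\sum_{l\in T}f_l$.
\end{itemize}
Positive constant factors affect neither dominance nor the existence of a transfer, so we leave these functions unnormalized.

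For the Gaussian version, use one coordinate $z_\sigma$ for each list $\sigma$. Put $\theta_{i\sigma}=C^{-l}$ if $i$ is the $l$-th entry of $\sigma$, and $\theta_{i\sigma}=0$ if $i$ does not occur in $\sigma$. Let
\[
 f_i(z)=\exp\Big[-\sum_\sigma(1-\theta_{i\sigma})z_\sigma^2\Big]\,.
\]
Moving along the axis of $z_\sigma$ proves (H1). For each rule and each $\sigma$, the number $\theta_{b\sigma}$ is at most the average of $\theta_{l\sigma}$ over $l\in T\cup\{a\}$. So $f_b$ is at most the geometric mean of these $f_l$, and \eqref{eq:amgm} gives (H2).

For the finite version, use one sample point for each nonempty initial segment of each list. At that point, put $f_i=C^{-l}$ if $i$ is the $l$-th entry of the segment, and $f_i=0$ otherwise. The segment ending at a given entry proves (H1). Property (H2) holds with $K=C^{-1}$.

Both constructions take polynomial time. Every component occurs in a list, so by (H1) every nonempty set has a dominant member. Hence both families are linearly independent.

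\subsection{A satisfying assignment gives a transfer}
Let $V_0$ and $V_1$ be the false and true variables of a satisfying assignment. Put $A=A_0\cup V_0$ and $B=B_0\cup V_1$. The nonzero entries of $N$ are
\begin{alignat*}{3}
 N_{cv}&=-1\ \ (v\in V(c)\cap V_0)\,,\qquad&N_{rv}&=1\ \ (v\in V_0)\,,\qquad&N_{rd}&=-1\,,\\
 N_{vd}&=1\ \ (v\in V(d)\cap V_1)\,,&N_{vs}&=-1\ \ (v\in V_1)\,,\qquad&N_{cs}&=1\,.
\end{alignat*}
Thus
\[
 F_v=f_r-\sum_{c:\,v\in V(c)}f_c\,,\qquad F_d=\sum_{v\in V(d)\cap V_1}f_v-f_r\,,\qquad F_s=\sum_{c}f_c-\sum_{v\in V_1}f_v\,.
\]
The three kinds of rule give $F_a\geq-Kf_a$ in these three cases; the second uses $V(d)\cap V_1\neq\emptyset$. The functions $-G_v$, $-G_c$ and $-G_r$ are the mirror images of these, with $V_0$ and $V_1$ interchanged. So $G_b\leq Kg_b$ as well. Since $F_s\neq0$ by independence, $N$ is a transfer and the mixture is not identifiable.

\subsection{A second representation gives a satisfying assignment}
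Suppose that the mixture is not identifiable. By Lemmas~\ref{lem:span} and~\ref{lem:peel}, there is a decomposition \eqref{eq:W} with $C$ rectangles whose union $R$ is stuck and has an off-diagonal cell. Each reference to a list below is an application of (H1).

\medskip\noindent\textbf{Step 1: the possible cells.}
Every $b\in B_0$ begins a $y$-list, so it is $y$-dominant in every set containing it. Every set $S\supsetneq\{b\}$ has an $x$-dominant member other than $b$. To see this, take a member of $A_0$ if there is one, and otherwise a variable ($L_2$). If neither exists, then $S\subseteq B_0$ and all its members are dominant ($L_3$, $L_4$).

As $R$ is stuck, column $b$ must therefore be $\{b\}$. By symmetry, row $a$ is $\{a\}$ for $a\in A_0$. So all off-diagonal cells lie in $(B_0\cup V)\times(A_0\cup V)$. A cell $(v,v')$ with $v\neq v'$ would now be removable ($L_2$, $L'_2$), and so would $(r,s)$ ($L_5$, $L'_5$). These cells are therefore absent.

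\medskip\noindent\textbf{Step 2: the cells $(r,v)$ and $(v,s)$ are not both in $R$.}
By Step 1, $R$ never contains both $(i,j)$ and $(j,i)$ with $i\neq j$. So no rectangle contains two diagonal cells. As there are exactly $C$ rectangles, we can number them so that the $k$-th contains $(k,k)$.

Suppose that $(r,v)\in R$. Since $W_{rv}=0$, at least two rectangles contain this cell. If the $k$-th does, then $(r,k)$ and $(k,v)$ lie in $R$, and Step 1 forces $k\in\{r,v\}$. Hence rectangle $v$ contains $(r,v)$. In the same way, if $(v,s)\in R$, then rectangle $v$ contains $(v,s)$. If both held, that rectangle would contain the absent cell $(r,s)$.

\medskip\noindent\textbf{Step 3: propagation.}
The following implications hold because $R$ is stuck.
\begin{enumerate}
\item If $(c,v)\in R$, then $v\in V(c)$ and $(r,v)\in R$. Indeed, $v$ is $y$-dominant in row $c$ ($L'_2$), so $c$ is not $x$-dominant in column $v$. This column lies in $B_0\cup\{v\}$. Now apply $L_3$ and $L_5$.
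\item If $(c,s)\in R$, then $(c,v)\in R$ for some $v$. Indeed, $c$ is $x$-dominant in column $s$ ($L_5$), so $s$ is not $y$-dominant in row $c$. Now apply $L'_4$.
\item If $(v,s)\in R$, then $(c,s)\in R$ for every $c$. Indeed, $s$ is $y$-dominant in row $v$ ($L'_5$), so $v$ is not $x$-dominant in column $s$. Now apply $L_5$.
\end{enumerate}
The mirror images are as follows: $(v,d)\in R$ implies $v\in V(d)$ and $(v,s)\in R$; $(r,d)\in R$ implies $(v,d)\in R$ for some $v$; and $(r,v)\in R$ implies $(r,d)\in R$ for every $d$. These six implications form a cycle of cell types,
\[
 (c,v)\to(r,v)\to(r,d)\to(v,d)\to(v,s)\to(c,s)\to(c,v)\,.
\]
The only other possible type is $(c,d)$. Such a cell would be removable unless column $d$ or row $c$ contained a variable ($L_3$, $L'_3$). So $R$ contains a cell of one of the six types.

Going around the cycle shows that $R$ contains every $(c,s)$ and every $(r,d)$. Hence each $c$ has a variable $v$ with $(r,v)\in R$, and each $d$ has a variable $v$ with $(v,s)\in R$. Declare $v$ true exactly when $(v,s)\in R$. Every positive clause then has a true variable. By Step 2, every negative clause has a false one. This proves Theorem~\ref{th:hard}.

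\medskip
Finally, the matrix $N$ above, taken with $V_0=V_1=V$, satisfies the hypothesis of Lemma~\ref{lem:double} for every formula. Unsatisfiable formulas thus give identifiable mixtures without a stress certificate, as stated in Section~\ref{sec:discussion}.

\end{document}
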